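# Collective memory in a voter model with quenched disorder: cutoff with a vanishing spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a voter model with reinforcing and antagonistic links, the biases of individuals relax according to the eigenvalues $\lambda_i$ of the signed network Laplacian. We ask how long the full configuration of opinions remembers its initial state, for link-centred dynamics without external noise. Let $T$ solve $\sum_i e^{-2\lambda_iT}=1$. Consider the giant component of an Erdős–Rényi graph on $N$ vertices with fixed mean degree $p>1$. Links are independently antagonistic with probability $0<f<1$, and their strengths are i.i.d. and bounded away from zero and infinity. We prove that the worst-case total variation distance to equilibrium falls from one to zero at time $(1+o(1))T$. This time is of order $\log^3N$, is much longer than the lifetime of any individual bias, and is independent of $f$ to leading order. On frustrated networks of polynomial volume growth, with arbitrary signs and weights, we prove that the mixing time equals $T$ up to an explicit error. This gives cutoff at a time of order $(\log N)^{1+2/D}$ on tori of dimension $D\ge2$ with random signs. For gamma-distributed strengths of shape $\alpha$ on the giant component, the mixing time is $N^{1/\alpha+o(1)}$.

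## I. Introduction

The voter model [1,2] describes a population whose members copy one another's opinions. One of its oldest variants allows antagonistic links, across which a voter adopts the opposite of a neighbour's view [3–7]. If these links frustrate the network, consensus is impossible and a finite population eventually forgets its initial state. Rigorous work on this variant has largely concerned ergodicity on infinite graphs.

Baron [8] asked how long such a population remembers when the signs and strengths of its links are quenched random variables on a sparse graph. The ensemble-averaged opinions of individuals obey a closed linear equation involving the signed Laplacian. By approximating its eigenvalue density, he found long-lived individual biases and compared them with spin-glass order. That work leaves open whether a critical point exists. It also concerns only $N$ one-voter averages, whereas the population has $2^N$ states and could keep its memory in correlations.

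The corresponding question is well understood when voters are also randomised by external noise at a fixed rate $\theta$. Cox, Peres and Steif [9] showed that on bounded-degree graphs memory is lost abruptly at time $(\log N)/2\theta$. Such an abrupt transition is called cutoff. Caddeo and Lubetzky [10] treated general initial states on graphs of subexponential growth. Salez [11] reduced the mixing of exclusion with reservoirs to a one-particle spectrum. These models all have an external source of randomness that erases information. The model of Ref. [8] has none. In general it is neither monotone nor reversible, and its stationary law is not explicit.

Here we show that the Laplacian spectrum nevertheless determines the memory time of the whole population. The relevant time $T$ is defined by $\sum_i e^{-2\lambda_iT}=1$. Our main result, Theorem 6, concerns the giant component of the ensemble of Ref. [8], with $0<f<1$ and strengths bounded above and below. It establishes cutoff at $T\asymp\log^3N$. For comparison, one random walker on this graph mixes in a time of order $\log^2N$ [12,13]. The difference comes from the many rare regions that produce the Lifshitz tail of the spectrum [14,15]. Theorem 3 and Corollary 4 give the same formula, with an explicit error, on every frustrated network of polynomial growth.

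The proofs rest on a construction that turns frustration into exact erasure of ancestral lineages. It makes the method of sparse update supports and information percolation of Lubetzky and Sly [16,17] available without noise. Erasure alone loses a constant factor in time. We recover the sharp constant by a positivity argument on networks of polynomial growth. On the random graph we use the comparison of noisy channels with erasure channels, an idea of Evans and Schulman [18] developed by Polyanskiy and Wu [19].

The paper is organised as follows. Section II defines the model, and Section III gives the lower bound. Section IV constructs the erasures, which Section V applies to networks of polynomial growth. Section VI proves a bound for arbitrary geometry. Sections VII and VIII treat the sparse random graph with bounded and with gamma-distributed strengths. Section IX concludes. The longer estimates are proved in the appendices.

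## II. The model and its memory times

Each voter $x$ in a set $V$ of size $N$ holds an opinion $\sigma_x=\pm1$. The couplings $J_{xy}=J_{yx}$ are real, with $J_{xx}=0$. At rate $|J_{xy}|$, voter $x$ adopts the opinion $\operatorname{sgn}(J_{xy})\sigma_y$. This is the link-centred dynamics of Ref. [8], whose matrix $\hat M$ is $-L$, where

$$
L_{xy}=\delta_{xy}\sum_z|J_{xz}|-J_{xy},\qquad 
\langle\phi,L\phi\rangle=\sum_{\{x,y\}}|J_{xy}|\,(\phi_x-\operatorname{sgn}(J_{xy})\phi_y)^2 .
$$

Let $\lambda=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$. We assume throughout that the network is *frustrated*, meaning $\lambda>0$. Equivalently, every component contains a cycle with an odd number of antagonistic links. We write

$$
K_t=e^{-tL},\qquad d=\max_xL_{xx},\qquad \ell=\log N .
$$

The vector of biases at time $t$, starting from $\sigma$, is $K_t\sigma$.

The process has a unique stationary law $\pi$, as Section IV confirms. Let $\mathcal D(t)$ be the largest total variation distance between $\pi$ and the law of $\sigma(t)$, over all initial states. We compare three times.

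- The *collective memory time* is $t_{\rm mix}(\varepsilon)=\inf\{t:\mathcal D(t)\le\varepsilon\}$.
- The *individual memory time* $\tau$ is the first time at which $\max_x\sum_y|K_t(x,y)|\le1/2$. After it, no voter has a bias exceeding $1/2$ in magnitude, whatever the initial state.
- The *spectral time* $T$ solves $Z(T)=1$, where $Z(t)=\sum_ie^{-2\lambda_it}$.

Comparing matrix norms gives

$$
\frac{\log2}{d}\le\frac{\log 2}{\lambda}\le\tau\le\frac{\log(2\sqrt N)}{\lambda},\qquad T\le\frac{\ell}{2\lambda}. \tag{1}
$$

We use the standard duality [2,5]. Traced backwards in time, the origin of an opinion performs a random walk with jump rates $|J_{xy}|$. Different lineages are independent until they meet, and then coalesce. A voter's opinion is the earlier opinion at the end of its lineage, multiplied by the product of the signs crossed. The walk has a symmetric transition matrix $P_t$. It travels from $x$ to $y$ with sign $\pm$ with probability $[P_t(x,y)\pm K_t(x,y)]/2$. Counting measure is invariant, so

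$$
\sum_x\mathbb P_x(\text{the walk visits }S\text{ by time }t)\le|S|(1+dt). \tag{2}
$$

For $\Omega\subset V$, let $\lambda(\Omega)$ be the smallest eigenvalue of the principal submatrix of $L$ on $\Omega$. Call sets *separated* if they are disjoint and no link joins two of them. For separated sets $\Omega_i$, eigenvalue interlacing gives

$$
\sum_ie^{-2\lambda(\Omega_i)t}\le Z(t). \tag{3}
$$

## III. Individual biases give a lower bound

For a uniformly random initial state, $Z(t)$ is the mean sum of the squared biases. A poll of the population can detect the initial state while this sum is large, even if every bias is small. The same criterion is familiar for independent chains with different rates [20].

**Proposition 1.** *For every frustrated network, $\mathcal D(t)\ge1-16d/(\lambda Z(t))$. Hence, for $0<\varepsilon<1$,*

$$
t_{\rm mix}(1-\varepsilon)\ge T-\frac1{2\lambda}\log\frac{16d}{\lambda\varepsilon}. \tag{4}
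$$

*All but a fraction $8/Z(t)$ of initial states are at distance at least $1-32d/(\lambda Z(t))$ from $\pi$ at time $t$.*

*Proof.* For any vector $a$, the process $\langle K_{t-s}a,\sigma(s)\rangle$, $s\le t$, is a martingale. Each voter flips at rate at most $d$, so

$$
\operatorname{Var}\langle a,\sigma(t)\rangle\le4d\int_0^t\|K_sa\|^2ds\le 2d\|a\|^2/\lambda .
$$

Letting $t\to\infty$ gives the same bound under $\pi$, where the mean is zero. Now take $a=K_t\sigma(0)$, so that the mean at time $t$ is $\|a\|^2$. Chebyshev's inequality at the threshold $\|a\|^2/2$ bounds the distance below by $1-16d/(\lambda\|a\|^2)$.

For uniform $\sigma(0)$, the variable $\|a\|^2$ has mean $Z(t)$ and variance at most $2\operatorname{Tr}K_t^4\le2Z(t)$. This proves the first and last claims. Equation (4) follows from $Z(T-s)\ge e^{2\lambda s}$. ∎

## IV. Frustration as a source of noise

Suppose that a lineage has two equally likely routes, with the same endpoint and opposite signs. If no other lineage meets either route, the opinion that it carries is a fair coin. If another lineage does meet one, the two have a fixed chance of coalescing. In either case there is a fixed chance of having one lineage fewer to follow.

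### A. Construction

Fix a window length $u>0$. A *step* from $x$ is generated by first drawing an endpoint $y$ from $P_u(x,\cdot)$.

- With probability $|K_u(x,y)|/P_u(x,y)$ the step is *single*. It has one branch, called real. This is a random-walk bridge from $x$ to $y$, conditioned to have the sign of $K_u(x,y)$.
- Otherwise the step is *double*. It has two independent bridges from $x$ to $y$ as branches, one conditioned on each sign. A hidden fair coin, which is not part of the step, decides which branch is real.

The real branch reaches $y$ with sign $\pm$ with probability $[P_u(x,y)\pm K_u(x,y)]/2$. It is therefore an ordinary random-walk path. A *life* consists of $w$ successive steps.

Given $A\subset V$, place a label at each of its sites and give the labels independent lives. Process each window in order of dual time, starting with all branches of the remaining labels active.

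1. When active branches of two labels meet, both labels become *exposed*. Their hidden coins are read and their non-real branches are deactivated.
2. If their real branches coincide at that moment, a new fair coin selects one label to be *absorbed*. It is removed, and its lineage follows the other from then on.
3. At the end of the window, every unexposed label with a double step is *erased* and removed. Exposure is then reset.

Almost surely no two branches jump simultaneously, so each meeting involves exactly two labels. Labels that remain after $w$ windows *survive*. Their endpoints are distinct and form a set $A'$.

**Lemma 2.** *(i) The opinions on $A$ at time $s+wu$ have the law of a random function of the opinions on $A'$ at time $s$. The function and $A'$ are generated independently of $\sigma(s)$, with each erased label receiving an independent fair coin.*

*(ii) Given the lives, the probability that all labels in a set $B$ survive is at most $\prod_{a\in B}(7/8)^{n_a}$, where $n_a$ counts the double steps of $a$.*

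*Proof.* (i) In one window, the real branches are independent walks merged by fair coins. They therefore form the coalescing dual. Given the steps and all the coins that were read, the unread coins are independent and fair. An erased label has absorbed nobody in this window, and its sign is decided by its unread coin. Its opinion is thus fair and independent of everything else. All other opinions are known signs times opinions at surviving endpoints. The unused steps of the survivors are fresh, so the Markov property allows us to iterate.

(ii) It suffices to consider one window. Given the past, the two branches at a meeting are both real with probability at least $1/4$. If the meeting newly exposes one double label of $B$, that label is absorbed with probability at least $1/8$. If it newly exposes two, one of them is absorbed with probability at least $1/4>1-(7/8)^2$. Consequently

$$
(8/7)^{\#\{\text{exposed double labels of }B\}}\;\mathbf 1\{\text{no label of }B\text{ has been absorbed}\}
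$$

is a supermartingale along the meetings. If all of $B$ survives, then all its double labels have been exposed. The bound follows. ∎

### B. First consequences

Averaging $(7/8)^{n_a}\mathbf 1\{\text{the life ends at }y\}$ over a life from $x$ gives $Q^w(x,y)$, where

$$
Q=\tfrac78P_u+\tfrac18|K_u| \tag{5}
$$

and the absolute value is entrywise. The matrix $Q$ is symmetric, and for $u=\tau$ its row sums are at most $15/16$. Take $A=V$ and $u=\tau$. Summing over the labels that could end at the sites of a set $S$ gives

$$
\mathbb P(S\subset A')\le\rho^{|S|},\qquad \rho=(15/16)^w . \tag{6}
$$

If $A'$ is empty, the initial state is forgotten. Hence $\pi$ is unique, and $w=\lceil32\ell\rceil$ gives

$$
\mathcal D(33\,\tau\ell)\le1/N . \tag{7}
$$

## V. Networks of polynomial growth

Let $r=\lceil250\,d\tau\ell\rceil$. Let $v$ be the larger of $r$ and the maximal number of vertices in a ball of radius $2r+1$.

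**Theorem 3.** *For every frustrated network and every $t\ge0$,*

$$
\mathcal D(t+1025\,\tau\log v)\le2\sqrt{Z(t)}+2/N .
$$

*Proof.* By (7), we may assume that $t\le33\tau\ell$. Apply Lemma 2 with $A=V$, $u=\tau$ and $w=\lceil1024\log v\rceil$, so that $\rho\le v^{-64}$. It remains to compare the laws of the opinions on $A'$ at time $t$ from two initial states.

Call two vertices *close* if their distance is at most $2r+1$. Call a set a *group* if it is connected under this relation. At most $(ev)^{k-1}$ groups of size $k$ contain a given vertex. By (6), $A'$ contains a group of more than $\ell$ vertices with probability at most $1/N$.

For a group $S$, let $\Omega_S$ be its $r$-neighbourhood. The maximal groups of $A'$ have separated neighbourhoods. In each of these run the *local dynamics*, in which a voter who would copy from outside $\Omega_S$ receives a fair coin instead. The local processes are independent. They agree with the true process on $A'$ unless some lineage makes at least $r$ jumps. By (1) and a Poisson tail bound, this has probability at most $Ne^{-r}\le N^{-99}$.

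Write $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. Let $\mu^S_\sigma$ be the local law on $S$ at time $t$ from $\sigma$, and let $\bar\mu^S$ be its average over uniform $\sigma$. For $k=|S|$, Appendix A proves that

$$
H^2(\mu^S_\sigma,\bar\mu^S)\le2^{k+2}\beta^{10}e^{-2\lambda(\Omega_S)t},\qquad 
\beta=\big[(1+|\Omega_S|)(1+|\Omega_S|\,dt)\big]^k . \tag{8}
$$

For $k\le\ell$ we have $|\Omega_S|\le v^2$, $dt\le v$ and $v\ge173$. The prefactor in (8) is then at most $v^{61k}$.

A group of size $k$ is close to at most $kv(ev)^{k-1}\le v^{2k}$ groups of that size, including itself. These groups can therefore be coloured with $v^{2k}$ colours so that groups of one colour have separated neighbourhoods. Apply (3) to each colour, and then use (6):

$$
\mathbb E\sum_{\substack{\text{groups }S\subset A'\\|S|\le\ell}}H^2(\mu^S_\sigma,\bar\mu^S)\le\sum_{k\ge1}(\rho v^{63})^kZ(t)\le Z(t).
$$

The quantity $H^2$ is subadditive over products, and $H$ dominates total variation. Comparing both initial states with the product of the laws $\bar\mu^S$ over maximal groups completes the proof. ∎

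**Corollary 4.** *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$.*

*(a) Consider frustrated networks in which every ball of radius $R\ge1$ has at most $(C_0R)^D$ vertices, with $C_0$ and $D$ fixed. Uniformly in the signs and weights,*

$$
t_{\rm mix}(\varepsilon)=T+O\big(\lambda^{-1}\log^2(2d\ell/\lambda)\big).
$$

*(b) Consider the cubic torus of fixed dimension $D\ge2$, with unit strengths and links independently antagonistic with fixed probability $f\in(0,1)$. With high probability, $T\asymp\ell^{1+2/D}$ and $t_{\rm mix}(\varepsilon)=T+O(\ell^{2/D}\log^2\ell)$.*

*Proof.* (a) The walk makes more than $4dt$ jumps by time $t$ with probability at most $1/4$. By the Cauchy–Schwarz inequality, for $4dt\ge1$,

$$
\sum_y|K_t(x,y)|\le(4C_0dt)^{D/2}e^{-\lambda t}+1/4 .
$$

Thus $\tau=O(\lambda^{-1}\log(2d/\lambda))$ and $\log v=O(\log(2d\ell/\lambda))$. Combine (4) and Theorem 3 with $Z(T+s)\le e^{-2\lambda s}$.

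(b) Partition the torus into boxes with sides between $a\ell^{1/D}$ and $2a\ell^{1/D}$, where $a$ is a large constant. By Chernoff's bound, with high probability every box has a positive fraction of its sites covered by disjoint frustrated plaquettes. Let $F$ be their union. Then $\langle\phi,L\phi\rangle$ dominates both $c\sum_{x\in F}\phi_x^2$ and the unsigned Dirichlet form of $|\phi|$. The Poincaré inequality in each box gives $\lambda\ge c\ell^{-2/D}$. Hence $T\le C\ell^{1+2/D}$ by (1).

For small $a'$, a cube of side $a'\ell^{1/D}$ has no antagonistic link with probability at least $N^{-1/3}$. With high probability there are $N^{1/2}$ separated cubes of this kind, each with $\lambda(\Omega)\le C\ell^{-2/D}$. Equation (3) gives $T\ge c\ell^{1+2/D}$. Now apply (a). ∎

## VI. A bound for networks of arbitrary geometry

On a sparse random graph, $v$ is comparable to $N$ and lineages cannot be separated by distance. We instead separate them by the paths they might have taken. The next bound is sharp enough because the survival weight $h$ appears twice for each block of time but one.

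**Theorem 5.** *Take any frustrated network, any $u>0$ and any positive integers $w,n,M$. Put $U=wu$ and $h=Q^w\mathbf 1$, with $Q$ as in (5). Then*

$$
\mathcal D(nU)^2\le20\,n^2M^2(1+2dU)\sum_x\Big(h_x+\frac1M\Big)^{2n-2}. \tag{9}
$$

The proof occupies the rest of this section.

### A. Replacing noise by erasure

We use the divergence $\Delta(\mu,\mu')=\frac12\sum(\mu-\mu')^2/(\mu+\mu')$. It lies between the squared total variation distance and $1$. It is jointly convex and cannot increase under a Markov kernel.

We need the following form of the comparison in Refs. [18,19]. Suppose that one bit of an observation is kept with probability $\theta$, and is otherwise secretly replaced by a fair coin. Then $\Delta$ is no larger than if the bit is shown with probability $\theta^2$ and is otherwise visibly erased.

To check this, fix the rest of the observation. On the two values of the bit, write $\mu+\mu'=z(1\pm c)/2$ and $\mu-\mu'=(a\pm b)/2$. After the noise, their contribution to $2\Delta$ is

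$$
F(\theta)=\frac{a^2}{z}+\frac{\theta^2(b-ac)^2}{z(1-\theta^2c^2)}\le(1-\theta^2)F(0)+\theta^2F(1).
$$

If $|c|=1$, then $b=ac$ and the second term is absent. Summing proves the claim. Several independently perturbed bits can be treated one at a time.

### B. One block of length $U$

Give each label of $A$ a set of $M$ independent *candidate* lives, and choose its true life uniformly among them. Two labels are *in contact* if branches of their candidates share a space-time point. A label in contact with no other is *isolated*. Call a life *pure* if all its steps are single.

Run the construction of Section IV with the true lives. Condition on all candidates and on all the random choices of the non-isolated labels.

An isolated label is never exposed, so it is erased unless its true life is pure. Suppose that it has $X\ge1$ pure candidates. Select one of them uniformly, taking the true life whenever that is pure. The selection is independent of whether the true life is pure, and we condition on it too. With probability $X/M$, the label's opinion is a known sign times the opinion at the selected endpoint. Otherwise it is a fair coin. These alternatives are independent for different isolated labels.

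By Section VI A, we may instead let this label survive, at the selected endpoint, with probability $(X/M)^2$. Let $A'$ now denote the set of surviving endpoints under the modified rule. Let $\Delta_s(A)$ be the divergence between the laws on $A$ at time $s$, started from a fixed $\sigma$ and from $\pi$. We have shown that

$$
\Delta_{s+U}(A)\le\mathbb E\,\Delta_s(A'). \tag{10}
$$

Write $R=Q^w$ and $\bar h=h+1/M$. The modified rule has three properties.

**(i)** *Distinct labels at $x_i$ survive at $y_i$ with joint probability at most $\prod_iR(x_i,y_i)$.*

For label $i$, let $Y_i$ be the average over its candidates of $(7/8)^{\#\text{double steps}}\mathbf 1\{\text{endpoint}=y_i\}$. Given the candidates, the joint probability is at most $\prod_iY_i$. For non-isolated labels this follows from Lemma 2(ii). An isolated label with $X_y$ pure candidates ending at $y$ contributes an independent factor $XX_y/M^2\le X_y/M$. The $Y_i$ are independent, with means $R(x_i,y_i)$.

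**(ii)** *A label at $x$ is isolated and survives at $y$ with probability at most $\bar h_xR(x,y)$.*

A candidate is pure and ends at $y$ with probability $|K_u|^w(x,y)\le R(x,y)$. Hence $\mathbb E[XX_y]/M^2\le(h_x+1/M)R(x,y)$.

**(iii)** *The probability that labels at $x$ and $x'$ are in contact, and that the first survives at $y$, is at most a function $\Gamma(x,x',y)$. The sum of $\Gamma$ over any two of its arguments is at most $4M^2(1+2dU)$.*

Let $c(x,x',y)$ be the probability that independent walks from $x$ and $x'$ meet by time $U$ and that the first ends at $y$. If two lives touch, their real paths meet with probability at least $1/4$. Distinguishing whether the touching candidate of $x$ is its true life, we may take

$$
\Gamma(x,x',y)=4M\,c(x,x',y)+4M(M-1)\,P_U(x,y)\sum_{y'}c(x,x',y').
$$

For a fixed path with $j$ jumps, the probabilities that walks from the various $x'$ meet it sum to at most $1+j+dU$, as in (2). The expected number of jumps is at most $dU$. By reversibility, this also holds when the endpoint is fixed and the starting point is summed over. The three required sums follow.

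### C. Summing over histories

Iterate (10) over $n$ blocks, starting from $A=V$. Since $\Delta_0(A)\le|A|$, the expected number of labels that survive all the blocks bounds $\mathcal D(nU)^2$.

Consider a label with positions $x_0,\dots,x_n$ at the block boundaries. Suppose that its last contact occurs in block $j+1$, with a label whose positions were $x'_0,\dots,x'_j$. By (i)–(iii) and the Markov property, this history has probability at most

$$
\Big[\prod_{i<j}R(x_i,x_{i+1})R(x'_i,x'_{i+1})\Big]\,\Gamma(x_j,x'_j,x_{j+1})\prod_{j<i<n}\bar h_{x_i}R(x_i,x_{i+1}).
$$

The positions form three chains joined by $\Gamma$. Fix which of the at most $2n+1$ positions has the largest value of $h$, and fix its site $z$. Sum over the other positions, restricted to $\{h\le h_z\}$, starting with those furthest from $z$ along the chains.

Since $R$ is symmetric with row sums $h$, each factor $R$ contributes at most $h_z$. Each factor $\bar h$ is at most $\bar h_z$, and $\Gamma$ contributes at most $4M^2(1+2dU)$. There are $2j+2(n-1-j)=2n-2$ factors of the first two kinds. Summed over $j$, these histories contribute at most

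$$
4n(2n+1)M^2(1+2dU)\sum_z\bar h_z^{\,2n-2}.
$$

In the same way, histories with no contact contribute at most $(n+1)\sum_z\bar h_z^{\,2n}$. Since $\bar h\le2$, this proves (9). ∎

## VII. The effect of a sparse network on collective memory

From now on, $N$ is the size of an Erdős–Rényi graph with link probability $p/N$. The dynamics is restricted to its giant component, since tree components are unfrustrated and never forget.

**Theorem 6.** *Fix $p>1$, $f\in(0,1)$ and a law for the strengths $|J_{xy}|$ supported in a compact subset of $(0,\infty)$. Draw the strengths and signs of the links independently, each link being antagonistic with probability $f$. For every $\varepsilon\in(0,1)$, the following hold on the giant component as $N\to\infty$.*

*(a) $t_{\rm mix}(\varepsilon)/T\to1$ in probability.*

*(b) With high probability $T\asymp\log^3N$ and $1/\lambda\asymp\log^2N$. Moreover, $\tau/T\to0$ in probability.*

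*(c) $T/T_0\to1$ in probability, where $T_0$, defined in (11), does not depend on the signs.*

*(d) For fixed $\delta\in(0,1)$, with high probability all but a vanishing fraction of initial states are at distance $1-o(1)$ from $\pi$ at time $(1-\delta)T$.*

### A. Counting the slow regions

An *$E$-trap* is a set $\Omega$ of at most $\exp(\ell^{0.9})$ vertices that induces a tree and has $\lambda(\Omega)\le E$. The signs on a tree can be removed by relabelling opinions, so this notion does not depend on them. Let $\mathcal N(E)$ be the largest number of separated $E$-traps, and put

$$
T_0=\sup_{E>0}\frac{\log\mathcal N(E)}{2E}. \tag{11}
$$

Equation (3) gives $T_0\le T$. The next two lemmas hold under the assumptions of Theorem 6. They are proved in Appendices B and C.

**Lemma 7.** *With high probability, $d\le C\ell$, $\lambda\asymp\ell^{-2}$ and $c\ell^3\le T_0\le T\le C\ell^3$.*

**Lemma 8.** *Fix $\delta\in(0,1/4)$ and an integer $n\ge1$. Put $U=(1+4\delta)T_0/n$, $w=\lfloor\ell^{3/2}\rfloor$ and $u=U/w$. With high probability there are numbers $q_j(x)\ge0$, for integers $0\le j\le3\ell$, such that*

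$$
h_x\le\frac1N+\sum_jq_j(x),\qquad \max_xq_j(x)\le N^{o(1)}e^{-(1-\delta)j},\qquad \sum_xq_j(x)\le N^{o(1)}e^{2jT_0/U},
$$

*uniformly in $j$. They vanish unless $j+1\ge cU/\ell^2$, where $c>0$ does not depend on $n$ or $\delta$.*

Here $q_j(x)$ is the weight of lineages from $x$ that survive by staying in traps with decay rate about $j/U$.

### B. Proof of Theorem 6

By Lemma 7, the correction in (4) is $O(\ell^2\log\ell)=o(T)$. This gives the lower bound in (a). Since $Z((1-\delta)T)\ge e^{2\delta\lambda T}\ge N^{c\delta}$, Proposition 1 also gives (d).

For the upper bound, fix $\delta\in(0,1/4)$. Since $(1-\delta)(1+4\delta)>1+\delta$, all large $n$ satisfy

$$
(1-\delta)(2n-3)\ge2(1+\delta)T_0/U .
$$

Lemma 8 then gives

$$
\sum_xq_j(x)^{2n-2}\le\big(\max_xq_j(x)\big)^{2n-3}\sum_xq_j(x)\le N^{o(1)}e^{-2\delta jT_0/U}.
$$

Whenever $q_j\ne0$, we have $jT_0/U\ge c_1\ell-n$, with $c_1>0$ independent of $n$ and $\delta$. Apply Theorem 5 with $M=\lceil N^{1/n}\rceil$. There are only $O(\ell)$ values of $j$ and $n$ is fixed, so

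$$
\mathcal D\big((1+4\delta)T_0\big)^2\le N^{2/n+o(1)}\big(N^{-2c_1\delta}+N^{-1+2/n}\big).
$$

This tends to zero when $n$ is large enough. Thus, with high probability,

$$
(1-o(1))T\le t_{\rm mix}(\varepsilon)\le(1+4\delta)T_0\le(1+4\delta)T .
$$

As $\delta$ is arbitrary, (a) and (c) follow.

Finally, $\sum_y|K_U(x,y)|\le h_x$, and Lemma 8 gives $\max_xh_x\to0$. Hence $\tau\le U\le2T/n$ with high probability, for every fixed $n$. Together with Lemma 7, this proves (b). ∎

## VIII. The effect of weak links on collective memory

Reference [8] also considers gamma-distributed strengths with mean $m/p$ and variance $s^2/p$. Their shape parameter is $\alpha=m^2/(ps^2)$. These strengths are not bounded below, and the weakest links change the scale of the answer.

**Corollary 9.** *Fix $p>1$, $f\in(0,1)$ and $m,s>0$. With independent gamma-distributed strengths on the giant component,*

$$
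\frac{\log t_{\rm mix}(1/4)}{\log N}\to\frac1\alpha=\frac{ps^2}{m^2}\quad\text{in probability.}
$$

*Proof.* We have $\mathbb P(|J|\le x)\asymp x^\alpha$ as $x\to0$. The giant component has of order $N$ links and of order $N$ leaves. The weakest link and the weakest link to a leaf therefore both have strength $N^{-1/\alpha+o(1)}$.

Compare the quadratic form of $L$ with the one for unit strengths. Lemma 7 gives $\lambda\ge N^{-1/\alpha-o(1)}$, and (1) and (7) give the upper bound.

A leaf attached with strength $|J|$ is not updated before time $1/(10|J|)$ with probability greater than $0.9$. Under $\pi$ it is unbiased, so $\mathcal D>0.4$ at that time. This gives the lower bound. ∎

## IX. Discussion and conclusion

For the random graphs of Theorem 6 and the tori of Corollary 4, the eigenvalue density of the signed Laplacian determines the memory time of the whole population. Beyond that time, to leading order, no statistic of the opinions retains the initial state. On the random graph, the population still remembers long after every individual has forgotten, because many small biases can be detected together.

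The results also bear on the critical point discussed in Ref. [8]. For $p>1$ and $0<f<1$, the leading eigenvalue tends to zero even when all strengths are equal. With gamma-distributed strengths, the memory time is a power of $N$ for every $s>0$, and its exponent $ps^2/m^2$ is smooth. Thus nothing singular happens to this exponent where the effective-medium edge of the spectrum reaches zero. Theorem 6(c) extends the insensitivity to $f$ observed there from the approximate spectrum to the mixing time.

Several questions remain. We have not evaluated $T/\log^3N$ as an explicit function of $p$. We have not proved that $t_{\rm mix}\sim T$ on all networks of exponential growth, although Theorem 5 gives an upper bound on every frustrated network. We have also not treated the node-centred update rule of Ref. [8], whose rates are not symmetric.

## Appendix A: The distance to equilibrium of a small group

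We prove (8). Write $\Omega=\Omega_S$ and $\gamma=\lambda(\Omega)$. Fix a pattern $\eta$ on $S$. Let $g_s(\sigma)$ be the probability that the local dynamics started from $\sigma$ shows $\eta$ at time $s$.

Regard functions of $\sigma$ as multilinear polynomials, with the $L^2$ norm of the uniform measure. Let $\partial_x$ be the derivative with respect to $\sigma_x$. Multiplication by $\sigma_y$ equals $\partial_y+\partial_y^*$, so the generator is

$$
\mathcal L=-\sum_{x,y\in\Omega}L_{xy}\sigma_y\partial_x=-\mathcal H+\mathcal A,\qquad 
\mathcal H=\sum_{x,y\in\Omega}L_{xy}\partial_y^*\partial_x,\qquad 
\mathcal A=\sum_{x,y\in\Omega}J_{xy}\partial_y\partial_x .
$$

The self-adjoint operator $\mathcal H$ preserves degree. It is at least $j\gamma$ on degree $j$, because $\langle g,\mathcal Hg\rangle\ge\gamma\sum_x\|\partial_xg\|^2$. The operator $\mathcal A$ lowers degree by two and has norm at most $|\Omega|d$.

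Let $g$ have degree at most $k$, and let $g^{\ge j}$ be its part of degree at least $j$. The Duhamel expansion of $e^{s\mathcal L}g$ in powers of $\mathcal A$ stops after $k/2$ factors. Also, $g$ has at most $(1+|\Omega|)^k$ monomials. Hence, for $s\le t$,

$$
\|(e^{s\mathcal L}g)^{\ge j}\|\le\beta e^{-j\gamma s}\|g^{\ge j}\|,\qquad \|g\|_\infty\le\beta\|g\|. \tag{A1}
$$

Let $a_s$ be the uniform average of $g_s$. Its derivative is the average of $\mathcal Ag_s$, which involves only the degree-two part. By (A1),

$$
a_s\le a_t+\beta^2e^{-2\gamma s}\qquad(s\le t).
$$

Since $g_s\ge0$, we also have $\|g_s\|^2\le\|g_s\|_\infty a_s$, and so $\|g_s\|\le\beta a_s$. Applying (A1) between times $s$ and $t$ now gives

$$
\|g_t-a_t\|_\infty\le\beta^3e^{-\gamma(t-s)}\big(a_t+\beta^2e^{-2\gamma s}\big).
$$

Choose $s\in[0,t]$ so that $e^{-2\gamma s}=\max(a_t,e^{-2\gamma t})$. Then

$$
\|g_t-a_t\|_\infty\le2\beta^5e^{-\gamma t}\max(\sqrt{a_t},e^{-\gamma t}).
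$$

The quantity $(\sqrt{g_t}-\sqrt{a_t})^2$ is at most both $(g_t-a_t)^2/a_t$ and $|g_t-a_t|$. Use the first bound if $a_t\ge e^{-2\gamma t}$, and the second otherwise. In both cases it is at most $4\beta^{10}e^{-2\gamma t}$. Summing over the $2^k$ patterns proves (8). ∎

## Appendix B: The structure of the giant component

In Appendices B and C, constants may depend on $p$, $f$ and the law of the strengths.

### 1. A contiguous model

We use Theorem 1 of Ding, Lubetzky and Peres [21]. Let $\mu<1$ solve $\mu e^{-\mu}=pe^{-p}$, and construct a graph as follows.

1. Draw a Gaussian variable with mean $p-\mu$ and variance $1/N$. Draw $N$ independent Poisson variables with this parameter. Keep those that are at least $3$, conditioning on their sum being even.
2. Form the configuration-model multigraph with these degrees. This is the *kernel*.
3. Replace each kernel edge by a path of independent Geometric$(1-\mu)$ length. Attach an independent Poisson$(\mu)$ Galton–Watson tree to every vertex.

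Any graph property that holds with high probability for this model also does so for the giant component.

With high probability, the kernel has of order $N$ vertices and edges, and its degrees are at most $\ell$. Its Cheeger constant is then bounded below with high probability, by Lemma 5.3 of Ref. [13] on random multigraphs with degrees at least three.

The vertices outside the kernel fall into *pieces*. An edge piece consists of the interior vertices of one path, together with their trees. A vertex piece is the tree at one kernel vertex, without its root. The sizes of the pieces are independent and have exponential tails. With high probability they are all at most $C\ell$.

We also need the following property:

$$
\text{every connected set of at most }\ell\text{ vertices has total degree at most }C\ell. \tag{B1}
$$

In the Erdős–Rényi graph, the expected number of trees on $j\le\ell$ vertices is at most $N(ep)^j$. The number of further links touching such a tree is dominated by a Binomial$(jN,p/N)$ variable. Chernoff's bound and a union bound prove (B1) with high probability. It therefore suffices to prove our claims for the model on the event that it is a simple graph satisfying (B1). In particular, $d\le C\ell$.

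### 2. Spectral bounds

Give each kernel edge the product of the signs on its path. These signs are independent, and each takes either value with probability at least $\min(f,1-f)$. Let $\mathcal E$ and $\mathcal E_0$ be the signed and unsigned quadratic forms of the kernel with unit weights. Let $\bar\phi$ denote the degree-weighted mean. We claim that, with high probability,

$$
\sum_z\deg(z)(\phi_z-\bar\phi)^2\le C\mathcal E_0(\phi),\qquad \sum_z\deg(z)\phi_z^2\le C\mathcal E(\phi) \tag{B2}
$$

for all $\phi$ on the kernel. The first bound is Cheeger's inequality.

For the second, let $e_K$ be the number of kernel edges, and condition on the signs of a spanning tree. At most $2\sum_{i\le\eta e_K}\binom{e_K}{i}$ assignments of opinions violate at most $\eta e_K$ tree edges. There are at least $e_K/3$ other edges. A given assignment violates these independently, each with probability at least $\min(f,1-f)$. For a small constant $\eta$, a union bound shows that with high probability every assignment violates at least $\eta e_K$ edges.

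Now normalise $\phi$ so that $\sum_z\deg(z)\phi_z^2=2e_K$. We may assume that $\mathcal E(\phi)/e_K$ is small. Since $\mathcal E_0(|\phi|)\le\mathcal E(\phi)$, the first bound shows that the mean of $|\phi|$ is at least $3/4$. It also shows that the vertices with $|\phi_z|<1/2$ have total degree at most $C\mathcal E(\phi)$. Every edge that avoids these vertices and is violated by $\operatorname{sgn}\phi$ contributes at least $1$ to $\mathcal E(\phi)$. Thus $\eta e_K\le(C+1)\mathcal E(\phi)$, which proves (B2).

Suppose that this kernel is decorated with pieces of size at most $b$, where $b\ge1$. The Cauchy–Schwarz inequality along paths gives

$$
\mathcal E(\phi)\le Cb\langle\phi,L\phi\rangle,\qquad \|\phi\|^2\le Cb\sum_{z\in\text{kernel}}\deg(z)\phi_z^2+Cb^2\langle\phi,L\phi\rangle ,
$$

where $\deg$ is still the kernel degree. The same holds without signs. By (B2), both the smallest signed eigenvalue and the unsigned spectral gap are at least $c/b^2$. For the full graph, both are therefore at least $c\ell^{-2}$.

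*Proof of Lemma 7.* We have shown that $\lambda\ge c\ell^{-2}$, so $T\le C\ell^3$ by (1). For small $a$, a vertex piece is a pendant path of $\lfloor a\ell\rfloor$ vertices with probability at least $N^{-1/3}$. With high probability there are at least $N^{1/2}$ such paths. They are separated, and a linear test function shows that they are $C\ell^{-2}$-traps. Hence $T_0\ge c\ell^3$ and $\lambda\le C\ell^{-2}$. ∎

Call a piece *large* if it has more than $\ell^{0.1}$ vertices, and let $\mathcal B$ be the union of the large pieces. Let $K_t^{\mathcal B}$ and $P_t^{\mathcal B}$ be the signed and unsigned kernels restricted to paths that avoid $\mathcal B$.

Form an auxiliary graph by deleting the large vertex pieces and shrinking each large edge piece to one vertex. Keep the kernel signs and the strengths of the end links. Off $\mathcal B$, the Laplacian of the original graph is that of the auxiliary graph plus a non-negative diagonal. The bounds above with $b=\ell^{0.1}$ therefore give

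$$
\sum_y|K^{\mathcal B}_t(x,y)|\le C\sqrt N\,e^{-gt},\qquad P_t^{\mathcal B}(x,y)\le C/N+e^{-gt},\qquad g=c\ell^{-0.2}. \tag{B3}
$$

### 3. What one walk can find

For the rest of the paper, put $\nu=\lceil\ell^{0.95}\rceil$ and $r=\lceil\ell^{0.8}\rceil$. With high probability, the walk stopped after $\ell^5$ jumps satisfies

$$
\sum_x\mathbb P_x(\text{it visits more than }\nu\text{ large pieces})\le N^{-4}, \tag{B4}
$$

$$
\sum_x\mathbb P_x(\text{the }r\text{-neighbourhood of the visited pieces contains a cycle})\le N^{o(1)}. \tag{B5}
$$

To prove this, condition on the kernel degrees. With high probability, every starting vertex can be specified by a kernel vertex $z$ and an index $i\le\ell^3$ into the list formed by $z$ and its adjacent pieces. Fix $(z,i)$, and generate the graph as the walk proceeds.

At $z$, and at each newly visited kernel vertex, reveal the adjacent pieces and link strengths. At most $\ell^7$ pieces are revealed. Given the past, each is large with probability at most $Ce^{-c\ell^{0.1}}$. The event in (B4) thus has averaged probability at most

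$$
(C\ell^7e^{-c\ell^{0.1}})^\nu\le e^{-c'\ell^{1.05}}.
$$

At the same moments, pair all half-edges within kernel distance $r+2$ of the current kernel vertex. This makes $N^{o(1)}$ pairings in total, and each closes a cycle with probability at most $N^{-1+o(1)}$. If none does, the event in (B5) does not occur.

Summing over $(z,i)$ and applying Markov's inequality proves both bounds.

## Appendix C: Survival of a lineage on the giant component

We prove Lemma 8. Fix a graph with the properties established in Appendix B. Then $U\asymp\ell^3$ and $u\asymp\ell^{3/2}$, with constants depending on $n$.

Entrywise, $|K_u|\le|K_u^{\mathcal B}|+P_u-P_u^{\mathcal B}$. Hence $Q\le P_u-\frac18P_u^{\mathcal B}+\frac18|K_u^{\mathcal B}|$. By (B3), the row sums of the last term are smaller than any power of $1/N$. It follows that

$$
h_x\le\mathbb E_x\big[(7/8)^{\#\{\text{windows in which the walk avoids }\mathcal B\}}\big]+N^{-3}. \tag{C1}
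$$

### 1. Dividing the path into epochs

Put $s_0=\ell^{0.4}$. The first *epoch* begins when the walk is first in $\mathcal B$. Let $W$ be the union of the large pieces visited up to and including the start of an epoch, and let $W^r$ be its $r$-neighbourhood. The epoch ends at time $U$, or as soon as the walk

- enters $\mathcal B\setminus W$, or
- has spent a continuous time $s_0$ outside $W$, or
- leaves $W^r$.

The next epoch begins at the first time, from then on, at which the walk is in $\mathcal B$.

Call a path on $[0,U]$ *regular* if it makes at most $\ell^5$ jumps, visits at most $\nu$ large pieces and has at most $2\nu$ epochs. We claim that, for every $x$,

$$
\mathbb P_x(\text{the path is not regular})\le N^{-3}. \tag{C2}
$$

The first two conditions follow from $dU\le C\ell^4$ and (B4). While the second holds, $|W|\le\ell^2$. An epoch that does not begin in a new piece must follow an excursion from $\mathcal B$ of one of two kinds.

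*The excursion lasts at least $s_0$ and ends in $W$.* By (B3), given the past at its start, this has probability at most

$$
Ud|W|\,(C/N+e^{-gs_0})\le e^{-\ell^{0.1}}.
$$

*The excursion leaves $W^r$ within time $s_0$.* It must then visit and leave $r$ distinct vertices in that time. By (B1), at least half of the first $r$ distinct vertices have total jump rate at most $C\ell/r$. The holding times at first visits to such vertices dominate independent exponential variables of this rate. The probability is therefore at most

$$
\mathbb P\big(\text{Poisson}(C\ell s_0/r)\ge r/2\big)\le e^{-r}.
$$

Thus more than $\nu$ of the first $\ell^5$ excursions are of these kinds with probability at most $(2\ell^5e^{-\ell^{0.1}})^\nu$. This proves (C2).

Let $\mathcal G$ be the event that the path is regular and that its epochs last at least $(1-\delta)U$ in total. A regular path outside $\mathcal G$ avoids $\mathcal B$ during at most $2\nu+1$ intervals of total length at least $\delta U$. These contain at least $\delta w-4\nu-2\gg\ell$ whole windows. Equations (C1) and (C2) give

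$$
h_x\le\mathbb P_x(\mathcal G)+N^{-2}. \tag{C3}
$$

### 2. The cost of remaining in the traps

Let $\Lambda(W)$ be the smallest eigenvalue of the principal submatrix of the unsigned Laplacian on $W^r$. It cannot increase as $W$ grows. Let $\Lambda$ be its value for the final $W$. On $\mathcal G$, we have $|W^r|\le\exp(\ell^{0.9})$. The unsigned spectral gap therefore gives $\Lambda\ge c\ell^{-2}$, with $c$ independent of $n$ and $\delta$.

Fix $0\le E\le3\ell/U$. Consider an epoch with $|W|\le\ell^2$ and $\Lambda(W)\ge E$, and let $\zeta$ be its duration. If $\zeta>t+s_0$, the walk visits $W$ during $[t,t+s_0]$ without having left $W^r$. From time $t$ onwards, the entries of the kernel killed outside $W^r$ are at most $e^{-Et}$. Given the past at the start of the epoch,

$$
\mathbb P(\zeta>t+s_0)\le|W|(1+ds_0)e^{-Et}.
$$

Since $Es_0\to0$, this gives $\mathbb P(\zeta>t)\le\ell^4e^{-Et}$ for all $t$. As $\zeta\le U$, we obtain $\mathbb E\,e^{E\zeta}\le1+EU\ell^4\le\ell^6$.

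Apply this successively to the first $2\nu$ epochs, counting as zero the duration of any epoch whose set $W$ fails the two conditions. Markov's inequality gives

$$
\mathbb P_x(\mathcal G,\ \Lambda\ge E)\le\ell^{12\nu}e^{-(1-\delta)EU}=N^{o(1)}e^{-(1-\delta)EU}. \tag{C4}
$$

### 3. The number of lineages that find a slow trap

Fix $E>0$, and let $Y$ be the union of $\mathcal N(E)$ separated $E$-traps. Suppose that $\mathcal G$ occurs, that $\Lambda\le E$, and that the final $W^r$ contains no cycle. Then one component of $W^r$ is an $E$-trap. By maximality, it lies within distance one of $Y$.

The walk has therefore visited a piece within distance $r+1$ of $Y$. Such pieces contain at most $|Y|(C\ell)^{r+3}\le N^{o(1)}\mathcal N(E)$ vertices in total. By (2), (B5) and (11),

$$
\sum_x\mathbb P_x(\mathcal G,\ \Lambda\le E)\le N^{o(1)}\big(\mathcal N(E)+1\big)\le N^{o(1)}e^{2ET_0}. \tag{C5}
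$$

Finally, set

$$
q_j(x)=\mathbb P_x\big(\mathcal G,\ j\le\Lambda U<j+1\big).
$$

By (C4), the part of $\mathcal G$ with $\Lambda U\ge3\ell$ has probability at most $N^{-2}$. Equations (C3), (C4) and (C5) now give the three bounds of Lemma 8, since $e^{2T_0/U}\le e^{2n}$ is bounded. The last assertion of the lemma follows from $\Lambda\ge c\ell^{-2}$. ∎
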